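\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\val}{\operatorname{val}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Separating the semidefinite programming bounds\\ for constant weight codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract.} Let $A(n,d,w)$ denote the largest number of binary words of length $n$ and weight $w$ at mutual distance at least $d$. Polak defined semidefinite upper bounds $A_2\geq A_3\geq B_4\geq A_4\geq B_5\geq\cdots$ on this number, where $B_k$ is a cheaper version of $A_k$. We prove that for every $k\geq4$, each of the inequalities $A_{k-1}\geq B_k\geq A_k$ is strict for infinitely many $(n,d,w)$, even after rounding down. To this end we evaluate the bounds asymptotically in part of the range of the Johnson bound $J$. If $k\geq 2$ is fixed, $d$ is even, $n^{1-1/(2k+9)}\leq w=o(n)$ and $wJ/n\to\mu\in(1,2)$, then
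\[
A_k(n,d,w)=J-(k-2)^2(\mu-1)(2-\mu)+o(1).
\]
For even $k\geq4$ the same formula holds for $B_k$, with an extra factor $\cos^2(\pi/(2k-4))$ in the second term. For odd $k$ we obtain estimates. The constants are those in the polynomial inequalities of Markov and Schur.

\medskip
\noindent\textbf{Keywords:} constant weight code, semidefinite programming, Johnson bound, Chebyshev polynomial.

\noindent\textbf{MSC 2020:} 94B65, 90C22, 41A17, 05E10.

\section{Introduction}

We identify a word in $\F_2^n$ with its support, so that its \emph{weight} is its cardinality. Throughout, $d$ is a positive even integer and $\lambda:=w-d/2$. Two words of weight $w$ have Hamming distance at least $d$ precisely when they share at most $\lambda$ elements. The largest size of a set of such words is denoted by $A(n,d,w)$. If $w^2>\lambda n$, then Johnson's bound~\cite{johnson} states that
\begin{align}
A(n,d,w)\leq J:=\frac{n(w-\lambda)}{w^2-\lambda n}.
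\end{align}

Polak~\cite{polak} introduced two sequences of upper bounds on $A(n,d,w)$, both based on $k$-tuples of words. The bound $A_k(n,d,w)$ is the constant weight analogue of a bound of Gijswijt, Mittelmann and Schrijver~\cite{gms}. The bound $B_k(n,d,w)$ is obtained from it by shrinking the most expensive matrices, and it lies between $A_{k-1}(n,d,w)$ and $A_k(n,d,w)$. The computations in~\cite{polak} show that $A_3$, $B_4$ and $A_4$ are different bounds. For $(n,d,w)=(17,6,7)$ their integer parts are $228$, $213$ and $206$.

This paper asks what happens for larger $k$. Is $B_k$ always a new bound, and how much of the step from $A_{k-1}$ to $A_k$ does it retain? We answer the first question for every $k\geq4$. For the second, we give a range of parameters in which all the bounds $A_k$, and the bounds $B_k$ with $k$ even, can be computed up to $o(1)$.

\subsection{The bounds $A_k(n,d,w)$ and $B_k(n,d,w)$}

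Let $F\subseteq\F_2^n$ consist of the words of weight $w$, and let $x$ be a real function on the subsets of $F$ of size at most $k$. If $D\subseteq F$ and $|D|+2r\leq k$, define
\[
M_{D,r}(x):=\big(x(D\cup S\cup S')\big)_{S,S'},
\]
where $S$ and $S'$ run over the subsets of $F\setminus D$ of size at most $r$. Put
\begin{align}
\cA_k:=\{(s,r)\in\Z_{\geq0}^2\mid s+2r\leq k\},\qquad
\cB_k:=\cA_k\setminus\{(k\bmod 2,\lfloor k/2\rfloor)\}.
\end{align}
The letter $\cS$ will stand for $\cA_k$ with $k\geq2$, or for $\cB_k$ with $k\geq4$. Call $x$ \emph{feasible} for $\cS$ if $x(\emptyset)=1$, if $x$ vanishes on every set containing two distinct words at distance less than $d$, and if $M_{D,r}(x)$ is positive semidefinite whenever $(|D|,r)\in\cS$. Let $\val(\cS)$ be the maximum of $\sum_{v\in F}x(\{v\})$ over the feasible $x$. The definitions in~\cite{polak} amount to
\[
A_k(n,d,w)=\val(\cA_k),\qquad B_k(n,d,w)=\val(\cB_k).
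\]
Note that $\cS$ contains $(s,0)$ for all $s\leq k$ and $(s,1)$ for all $s\leq k-2$. In particular, a feasible $x$ is nonnegative. Moreover,
\begin{align}\label{closure}
(s,r)\in\cS\quad\Longrightarrow\quad(s+2j,r-j)\in\cS\ \text{ for }0\leq j\leq r.
\end{align}

\subsection{The results}

\begin{theorem}\label{strict}
For every $k\geq4$ there are infinitely many triples $(n,d,w)$ with $\lfloor A_{k-1}(n,d,w)\rfloor>\lfloor B_k(n,d,w)\rfloor$, and infinitely many with $\lfloor B_k(n,d,w)\rfloor>\lfloor A_k(n,d,w)\rfloor$.
\end{theorem}

The second assertion is the harder one, and it comes from an asymptotic formula. Write $p:=w/n$ and $q:=\lambda/n$, so that $J=(p-q)/(p^2-q)$. We consider sequences of triples $(n,d,w)$ such that
\begin{align}\label{regime}
p\to0\quad\text{and}\quad q/p^2\to1-1/\mu,\qquad\text{for a constant }\mu>1.
\end{align}
Equivalently, $p\to0$ and $pJ\to\mu$. Put $\gamma:=\max\{0,(\mu-1)(2-\mu)\}$.

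\begin{theorem}\label{main}
Fix $k\geq2$, and let $(n,d,w)$ satisfy~\eqref{regime} and $w\geq n^{1-1/(2k+9)}$.
\begin{enumerate}[(i)]
\item We have $A_k(n,d,w)=J-(k-2)^2\gamma+o(1)$.
\item If $k\geq4$ is even, then $B_k(n,d,w)=J-(k-2)^2\cos^2\big(\frac{\pi}{2k-4}\big)\gamma+o(1)$.
\item If $k\geq5$ is odd, then there is a constant $\beta_k<(k-2)^2$ such that
\[
J-\beta_k\gamma-o(1)\leq B_k(n,d,w)\leq J-\Big(1+(k-1)(k-3)\cos^2\tfrac{\pi}{k-2}\Big)\gamma+o(1).
\]
For $k=5$ we have $B_5(n,d,w)=J-4\gamma+o(1)$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccc}
$k$&2&3&4&5&6&7&8\\\hline
$(J-B_k)/\gamma$&&&$2$&$4$&$8+4\sqrt2$&in $(16.7,\,25)$&$18+9\sqrt3$\\
$(J-A_k)/\gamma$&$0$&$1$&$4$&$9$&$16$&$25$&$36$
\end{tabular}
\caption{The limiting gain over the Johnson bound in Theorem~\ref{main}, for $1<\mu<2$. The interval given for $B_7$ contains all limit points.}
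\end{table}

The coefficient of $\gamma$ in (ii) exceeds $(k-2)^2-\pi^2/4$, and the explicit coefficient in (iii) exceeds $(k-2)^2-\pi^2$. So for $1<\mu<2$, the share of the step from $A_{k-1}$ to $A_k$ that $B_k$ retains in the limit is $1/3$ for $k=4$, zero for $k=5$, and $1-O(1/k)$ for large $k$. It is positive for all $k\geq6$. For example, let $w=\lfloor n/\log n\rfloor$ and $\lambda=\lfloor w^2/(3n)\rfloor$, so that $\gamma=1/4$. Then for each fixed $k\geq 7$ and all large $n$,
\[
A_2>A_3>B_4>A_4\geq B_5>A_5>B_6>A_6>\cdots>B_k>A_k.
\]

\subsection{Comparison with earlier work}

The bound $A_2$ is Delsarte's bound~\cite{delsarte}, and $A_3$ is close to Schrijver's bound~\cite{schrijver}; see~\cite{polak}. The Lasserre hierarchy was applied to codes by Laurent~\cite{laurent}. The matrices in $B_4$ are of the kind used in the $k$-point bounds of de Laat, Machado, de Oliveira Filho and Vallentin~\cite{lmov}. The published work on $A_k$ and $B_k$ that we know of, up to the recent paper of Chang~\cite{chang}, is computational and has $k\leq4$.

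For $d=2w$ a code is a matching in a complete hypergraph. Lower bounds on the level that semidefinite hierarchies need for matchings were given by Potechin~\cite{potechin} and by Au, Lindzey and Tun\c{c}el~\cite{alt}, among others. The first assertion of Theorem~\ref{strict} is close in spirit to these results. We know of no earlier separation of $B_k$ from $A_k$ with $k\geq5$, and of no earlier family of coding parameters for which the values of all the levels $A_k$ were determined asymptotically and found to be distinct.

Several ingredients come from the study of sums of squares on the hypercube. Sets of non-integral size go back to Grigoriev~\cite{grigoriev}. The reduction of symmetric problems to one variable is due to Blekherman (see~\cite{lpwy}) and to Kurpisz, Lepp\"anen and Mastrolilli~\cite{klm}. Identity~\eqref{blek} below is a form of Blekherman's decomposition. Lee, Prakash, de Wolf and Yuen~\cite{lpwy} used polynomial approximation to study the degree needed for inequalities such as $(Z-1)(Z-2)\geq0$, where $Z$ is a sum of $0,1$ variables. This inequality is also behind Theorem~\ref{main}, with $Z$ the number of code words containing a given coordinate. Our main new tool is Proposition~\ref{transfer}. It turns a solution for one coordinate into a feasible solution of the full program without losing a level.

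\section{Preliminaries on polynomials}

We write $(y)_a:=y(y-1)\cdots(y-a+1)$, and we will use Vandermonde's identity $(y+y')_s=\sum_a\binom sa(y)_a(y')_{s-a}$. The Chebyshev polynomial $T_e$ is given by $T_e(\cos t)=\cos et$. It satisfies $T_e'(1)=e^2$.

Put $\kappa:=k-2$. Let $\mathcal Q(\cS)$ be the convex cone generated by the polynomials
\begin{align}\label{gen}
(1-z)^bh(z)^2,\qquad\text{where }(b,r)\in\cS,\ r\geq1\text{ and }\deg h\leq r-1.
\end{align}
They have degree at most $\kappa$ and are nonnegative on $[0,1]$. The cone is closed, because each element is a sum of a bounded number of generators, and each of these is bounded on $[0,1]$ by the sum. Call $Q$ \emph{normalized} if $Q(0)=1$ and $Q\leq1$ on $[0,1]$, and define
\begin{align}
\theta(\cS):=\max\{-Q'(0)\mid Q\in\mathcal Q(\cS)\text{ is normalized}\}.
\end{align}
The maximum exists by compactness, and it is nonnegative since $1\in\mathcal Q(\cS)$. A \emph{certificate} for $\cS$ is a normalized polynomial of the form~\eqref{gen} with $b+2r=k$.

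Parts (i) and (ii) of the next proposition are the endpoint cases of the inequalities of A.~A.~Markov and of Schur~\cite{schur}. We include the short proofs.

\begin{proposition}\label{constants}
\begin{enumerate}[(i)]
\item $\theta(\cA_k)=\kappa^2$, and this value is attained by a certificate.
\item For even $k\geq4$, $\theta(\cB_k)=\kappa^2\cos^2\frac{\pi}{2\kappa}$, and this value is attained by a certificate.
\item For odd $k\geq5$, $\theta(\cB_k)<\kappa^2$, and $\cB_k$ has a certificate with $-Q'(0)=1+(\kappa^2-1)\cos^2\frac\pi\kappa$. Furthermore, $\theta(\cB_5)\leq4$.
\end{enumerate}
\end{proposition}
\begin{proof}
The case $k=2$ is trivial. If $e\geq1$ and $0=z_0<\dots<z_e$, then Lagrange interpolation gives numbers $c_i>0$ such that
\begin{align}\label{lagrange}
-G'(0)=\sum_{i=0}^e(-1)^ic_iG(z_i)\qquad\text{whenever }\deg G\leq e.
\end{align}

(i) The polynomial $Q^*:=T_\kappa(\sqrt{1-z})^2=\frac12(1+T_\kappa(1-2z))$ is a certificate with $b=k\bmod2$ and slope $-\kappa^2$ at $0$. It takes the values $1,0,1,\ldots$ at $\kappa+1$ points of $[0,1]$, starting at $0$. By~\eqref{lagrange}, it is the unique maximizer of $-Q'(0)$ among the polynomials of degree at most $\kappa$ that map $[0,1]$ into $[0,1]$.

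For (ii) and (iii), write a normalized $Q$ as a sum of generators. If we increase the exponent $b$ in one of them, then $Q$ stays normalized and $-Q'(0)$ does not decrease.

(ii) Let $e:=\kappa/2$. A generator with $b\leq1$ has $\deg h\leq e-1$. Increasing each $b$ to the least possible positive even value, we may therefore assume that $Q=\sum_iG_i^2$ with $\deg G_i\leq e$ and $G_i(1)=0$. Put $G:=\sum_iG_i(0)G_i$. Then $Q'(0)=2G'(0)$ and $G(1)=0$, and $|G|\leq1$ on $[0,1]$ by Cauchy--Schwarz. The polynomial
\[
G^*:=T_e\big(1-(1+\cos\tfrac{\pi}{2e})z\big)
\]
vanishes at $1$ and takes the values $1,-1,1,\ldots$ at $e$ points of $[0,1)$, starting at $0$. So~\eqref{lagrange} gives $-G'(0)\leq-(G^*)'(0)=2e^2\cos^2\frac{\pi}{4e}$. The resulting bound on $-Q'(0)$ is attained by $(G^*)^2$, which is a certificate with $b=2$.

(iii) Take a maximizer $Q$. A generator with $b=1$ has degree less than $\kappa$, so we can replace $b=1$ by $b=2$ everywhere and keep $\deg Q\leq\kappa$. The new $Q$ cannot have a simple zero at $1$, whereas $Q^*$ has one. Hence $\theta(\cB_k)<\kappa^2$.

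Next put $y^2:=1-z\cos^2\frac\pi\kappa$. Since $\kappa$ is odd, $T_\kappa(y)/y$ is a polynomial in $z$ of degree $(\kappa-1)/2$. It vanishes at $z=1$, where $y=\sin\frac\pi\kappa$. As $1-z\leq y^2\leq 1$ on $[0,1]$, the polynomial $(1-z)(T_\kappa(y)/y)^2$ is a certificate with $b=3$. Differentiation gives the stated slope.

For $k=5$ we may assume that $Q=\sum_ih_i^2+(1-\alpha^2)(1-z)^3$, where $\deg h_i\leq1$ and $\alpha=(\sum_ih_i(0)^2)^{1/2}$. Since $\sum_ih_i(1)^2\leq1$,
\[
-Q'(0)=2\sum_ih_i(0)\big(h_i(0)-h_i(1)\big)+3(1-\alpha^2)\leq3+2\alpha-\alpha^2\leq4.\qedhere
\]
\end{proof}

We also need the dual description of $\theta(\cS)$. Let $\mathcal P$ be the cone of polynomials of degree at most $\kappa$ that vanish at $0$ and are nonnegative on $[0,1]$.

\begin{proposition}\label{dual}
Let $c\geq0$ and $t>c\,\theta(\cS)$. There is a linear functional $\ell$ on the polynomials of degree at most $\kappa$ such that $\ell(1)=t$, $\ell(Q)>0$ for all nonzero $Q\in\mathcal Q(\cS)$, and $\ell(P)>cP'(0)$ for all nonzero $P\in\mathcal P$.
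\end{proposition}
\begin{proof}
Choose $t'>\theta(\cS)$ with $ct'<t$. The convex cone
\[
\{(Q+P,y)\mid Q\in\mathcal Q(\cS),\ P\in\mathcal P,\ y\leq P'(0)\}
\]
is closed, as $Q$ and $P$ are bounded on $[0,1]$ by $Q+P$. It does not contain $(1,t')$, because $Q+P=1$ implies that $Q$ is normalized and $P'(0)=-Q'(0)$. So there are a functional $\ell_0$ and a number $c_0$ with $\ell_0(Q+P)\geq c_0y$ on the cone and $\ell_0(1)<c_0t'$. Since $\ell_0(1)\geq0$, we have $c_0>0$, and we may assume that $c_0=1$. Now take $\ell(f):=c\,\ell_0(f)+(t-c\,\ell_0(1))\int_0^1f(z)\,dz$.
\end{proof}

\section{Upper bounds on the value of the programs}

Let $x$ be feasible for $\cS$. Take a variable $X_v$ for each $v\in F$, with $X_v^2=X_v$. We regard $x$ as the linear functional on the polynomials of degree at most $k$ that sends $X_C:=\prod_{v\in C}X_v$ to $x(C)$. It is nonnegative on $X_Dg^2$ if $(|D|,\deg g)\in\cS$. For a coordinate $i$, put
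\[
m:=\sum_{v\in F}X_v,\qquad Z:=\sum_{v\ni i}X_v,\qquad Z':=m-Z.
\]
Applying $x$ and averaging over $i$, we obtain a linear functional $\Lambda$ on the polynomials in $Z$ and $m$ of degree at most $k$. Since $(Z)_a(Z')_b$ is a sum of monomials $X_D$ with $|D|=a+b$,
\begin{align}\label{pos}
\Lambda\big((Z)_a(Z')_b\,g(Z,m)^2\big)\geq0\qquad\text{if }(a+b,\deg g)\in\cS.
\end{align}
By Vandermonde's identity, the same holds with $(m)_{a+b}$ in place of $(Z)_a(Z')_b$. Put $m_s:=\Lambda((m)_s)$, so that $m_1$ is the objective value.

\begin{proposition}\label{ratios}
If $m_1>k-1$, then $m_1,\dots,m_k$ are positive, and the numbers $R_s:=m_s/m_{s-1}+s-1$ satisfy $m_1=R_1\leq R_2\leq\dots\leq R_k$.
\end{proposition}
\begin{proof}
Suppose that $m_{s-1}>0$ and $R_s\geq m_1$. Then $m_s=m_{s-1}(R_s-s+1)>0$. For every real $c$ we have $\Lambda((m)_{s-1}(m-c))=m_{s-1}(R_s-c)$. So if $s<k$, then
\[
0\leq\Lambda\big((m)_{s-1}(m-R_s)^2\big)=\Lambda\big((m)_s(m-R_s)\big)=m_s(R_{s+1}-R_s).
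\]
The result follows by induction.
\end{proof}

\begin{proposition}\label{upper}
Let $Q$ be a certificate for $\cS$ and put $\vartheta:=-Q'(0)$. Under~\eqref{regime} we have $\val(\cS)\leq J-\vartheta\gamma+o(1)$.
\end{proposition}
\begin{proof}
Let $x$ be optimal. As $\gamma\leq1$, we may assume that $m_1\geq J-\vartheta$. Since $J\to\infty$, Proposition~\ref{ratios} applies. We first estimate the moments of $\Lambda$ and then use the certificate.

For $a\leq s\leq k$, put $m_{s,a}:=\Lambda((Z)_a(m-a)_{s-a})$. This is the sum, over all $s$-tuples $(v_1,\dots,v_s)$ of distinct words, of $x(\{v_1,\dots,v_s\})\,|v_1\cap\dots\cap v_a|/n$. So $m_{s,a}$ is nonnegative and nonincreasing in $a$, and $m_{s,2}\leq qm_s$. As $(m)_s$ is a nonnegative combination of the $(m-2)_j$, it follows that $\Lambda((Z)_2(m)_s)\leq q\Lambda((m)_2(m)_s)$ for $s\leq k-2$. Since all words have weight $w$, we also have $\Lambda(Zf(m))=p\Lambda(mf(m))$ if $\deg f<k$.

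For $s\leq k-2$, define $\sigma_s:=\Lambda((m)_s(Z-pm)^2)$. Then
\begin{align}\label{sigma}
0\leq\sigma_s&\leq\Lambda\big((m)_s(q(m)_2+pm-p^2m^2)\big)=(p^2-q)\,\Lambda\big((m)_s\,m(J-m)\big)\\
&=(p^2-q)\big(m_{s+1}(J-R_{s+2})+s\,m_s(J-R_{s+1})\big).\notag
\end{align}
For $s=0$ this gives $m_1\leq R_2\leq J$, which settles the cases $k=2$ and $\gamma=0$. So let $k\geq3$ and $1<\mu<2$.

We have $J-R_{s+1}\leq\vartheta$ and $m_s/m_{s+1}=O(1/J)$. Hence~\eqref{sigma} implies $R_k\leq J+o(1)$, and therefore $m_s\sim J^s$ for all $s\leq k$. Since $(p^2-q)J^2\to\mu$ and $R_{s+2}\geq m_1$, it also implies
\begin{align}\label{sigma2}
0\leq\sigma_s\leq\mu J^{s-1}\big(J-m_1+o(1)\big)=O(J^{s-1}).
\end{align}
Consequently, as long as the total degree is at most $k$,
\begin{align}\label{low}
\Lambda(m^e)\sim J^e,\qquad\Lambda(Zm^e)\sim\mu J^e,\qquad\Lambda((Z)_2m^e)\sim\mu(\mu-1)J^e.
\end{align}

To bound the higher moments, put
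\[
Y:=Z(Z-pm)^2-(Z)_3=(3-2pm)(Z)_2+(pm-1)^2Z.
\]
By~\eqref{low}, $\Lambda(m^eY)\sim\mu\gamma J^e$ for $e\leq k-3$. Let $3\leq s\leq k$. By~\eqref{pos} and Vandermonde's identity, $\Lambda(Z'(m-1)_{s-3}(Z-pm)^2)\geq0$. Subtracting this from $\sigma_{s-2}$ gives $\Lambda((m-1)_{s-3}((Z)_3+Y))\leq\sigma_{s-2}$. Expanding $(m-1)_{s-3}$ in the $(m-3)_j$, we conclude that
\[
m_{s,a}\leq m_{s,3}\leq\Lambda\big((Z)_3(m-1)_{s-3}\big)=O(J^{s-3})\qquad\text{for }3\leq a\leq s.
\]
The monomial $Z^am^e$ is a linear combination of the $(Z)_{a'}(m-a')_{e'}$ with $a'\leq a$ and $e'\leq e$. So
\begin{align}\label{high}
\Lambda(Z^am^e)=O\big(J^{e+\max\{0,a-3\}}\big)\qquad\text{for }a+e\leq k.
\end{align}

Now write $Q=(1-z)^bh^2=1-zG$, with $b+2r=k$ as in~\eqref{gen}. Then $G(0)=\vartheta$, $\deg G\leq k-3$ and $G\geq0$ on $[0,1]$. By the Markov--Luk\'acs theorem~\cite[Theorem~1.21.1]{szego}, $G=\sum_iz^{a_i}(1-z)^{b_i}g_i^2$ with $\deg g_i\leq r_i$ and $a_i+b_i+2r_i\leq k-3$. Multiplying terms by $z+(1-z)$, we may assume that $a_i+b_i+2r_i=k-3$. Define the polynomials
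\[
\Phi_1:=(Z')_b\big(m^{r-1}h(Z/m)\big)^2,\qquad
\Phi_2:=\sum_i(Z-3)_{a_i}(Z')_{b_i}\big(m^{r_i}g_i(Z/m)\big)^2,
\]
and $\Phi:=(Z-pm)^2\Phi_1+(Z)_3\Phi_2$. The pairs $(b,r)$ and $(3+a_i+b_i,r_i)$ belong to $\cS$, so $\Lambda(\Phi)\geq0$ by~\eqref{pos}.

Put $\widehat G:=m^{k-3}G(Z/m)$. Comparing the terms of top degree and the values at $Z=0$, we find
\[
\Phi_1=(m)_bm^{2r-2}-Z\widehat G+ZE_1,\qquad\Phi_2=\widehat G+E_2,\qquad\widehat G=\vartheta m^{k-3}+ZE_3.
\]
Here $E_1,E_2,E_3$ are fixed polynomials in $Z$ and $m$ of degree at most $k-4$, which are zero if $k=3$. Therefore
\[
\Phi=(m)_bm^{2r-2}(Z-pm)^2-\vartheta m^{k-3}Y+\big[E_1Z(Z-pm)^2+E_2(Z)_3-E_3ZY\big].
\]
In the bracket, each $E_i$ is multiplied by a polynomial in $Z$ and $pm$ of degree $3$ in $Z$. By~\eqref{high} and $p=O(1/J)$, the bracket contributes $O(J^{k-4})$ to $\Lambda(\Phi)$. The first term contributes $\sigma_{k-2}+O(J^{k-4})$, by~\eqref{sigma2}. Using~\eqref{sigma2} once more,
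\[
0\leq\Lambda(\Phi)\leq\mu J^{k-3}\big(J-m_1-\vartheta\gamma+o(1)\big).\qedhere
\]
\end{proof}

\section{Construction of feasible solutions}

We imitate a random code with $N$ words whose coordinates are chosen independently. The number $N$ need not be an integer, and only the joint distribution of $k$ words will exist.

Let $\Omega$ be a finite set and let $X=(X_\omega)_{\omega\in\Omega}$ be variables, now without relations. If the tuple $U\in\Omega^s$ contains $\omega$ exactly $a_\omega$ times, put $(X)_U:=\prod_\omega(X_\omega)_{a_\omega}$ and $X-U:=(X_\omega-a_\omega)_\omega$. When $X$ is the multiplicity vector of a list of elements of $\Omega$, the number $(X)_U$ counts the $s$-tuples of distinct positions that carry the values $U$. For the concatenation $UU'$ we have $(X)_{UU'}=(X)_U(X-U)_{U'}$.

Let $N\geq k$ be real, and let $\nu$ be an \emph{exchangeable} probability distribution on $\Omega^k$, that is, one invariant under permuting the $k$ entries. We also write $\nu$ for its marginals. Define a linear functional on the polynomials of degree at most $k$ by
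\begin{align}
L_\nu\big((X)_U\big):=(N)_{|U|}\,\nu(U).
\end{align}
Since $(\sum_\omega X_\omega-|U|)(X)_U=\sum_\omega(X)_{U\omega}$, the value $L_\nu(f)$ depends only on the restriction of $f$ to the hyperplane $\sum_\omega X_\omega=N$. We call $\nu$ \emph{$N$-positive} (for $\cS$) if $L_\nu((X)_Ug^2)\geq0$ whenever $(|U|,\deg g)\in\cS$.

For $\Omega=\{0,1\}$ we write $X_1=Z$ and $X_0=N-Z$. The $N$-positive distributions then correspond to the functionals $L$ on polynomials in $Z$ of degree at most $k$ that satisfy
\begin{align}\label{uni}
L(1)=1,\qquad L\big((Z)_a(N-Z)_b\,g(Z)^2\big)\geq0\quad\text{if }(a+b,\deg g)\in\cS.
\end{align}
Indeed, given $L$, a tuple with $a$ ones and $b$ zeros gets probability $L((Z)_a(N-Z)_b)/(N)_{a+b}$.

\subsection{Adding a coordinate}

\begin{proposition}\label{product}
If $\nu$ on $\Omega^k$ and $\nu'$ on $\{0,1\}^k$ are $N$-positive, then so is the product distribution $\nu\otimes\nu'$ on $(\Omega\times\{0,1\})^k$.
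\end{proposition}
\begin{proof}
Let $Y$ denote the variables indexed by $\Omega\times\{0,1\}$, and put $m:=\sum_\omega X_\omega$. Define a linear map $\Psi$ by
\[
\Psi\big((Y)_{(U,\delta)}\big):=(X)_U\,\frac{(Z)_a(m-Z)_b}{(m)_s},
\]
where $U\in\Omega^s$, and $\delta\in\{0,1\}^s$ has $a$ ones and $b$ zeros. Then $L_{\nu\otimes\nu'}(f)$ is obtained by putting $m=N$ in $\Psi f$ and applying $L_\nu\otimes L_{\nu'}$.

Suppose first that $X$ is the multiplicity vector of a list, and that $Z$, $m-Z$ and all $X_\omega$ are large integers. Mark a uniformly random set of $Z$ positions with $1$ and the others with $0$. Then $\Psi f$ is the expectation of $f$ at the multiplicity vector of the marked list.

Let $f=(Y)_{(U,\delta)}g^2$, with $\deg g\leq r$ and $(s,r)\in\cS$. Fix $s$ positions with values $U$, and let $\E$ denote expectation conditional on their marks being $\delta$. Then $\Psi f=\Psi((Y)_{(U,\delta)})\,\E[g^2]$. The marks $y_i$ of the other $m':=m-s$ positions form a uniformly random word of weight $Z-a$. The functions on such words decompose into orthogonal irreducible $S_{m'}$-modules $H_j$, the eigenspaces of the Johnson scheme. The module $H_j$ has dimension $\binom{m'}j-\binom{m'}{j-1}$ and is spanned by the functions
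\[
\chi=(y_{i_1}-y_{i_2})\cdots(y_{i_{2j-1}}-y_{i_{2j}}),
\]
indexed by the $(m')_{2j}$ tuples of distinct positions. Each has $\E[\chi^2]=2^j(Z-a)_j(m-Z-b)_j/(m')_{2j}$. By Schur's lemma, the projection of $g$ on $H_j$ has squared norm
\[
\frac{\dim H_j}{(m')_{2j}}\sum_\chi\frac{\E[g\chi]^2}{\E[\chi^2]}
=\frac{\dim H_j}{(m')_{2j}}\sum_\chi\E[\chi^2]\,g_\chi^2,\qquad\text{where }g_\chi:=\E[g\chi\mid\chi\neq0].
\]

Now $g$ is a sum, over the sets $I$ of at most $r$ of the $m'$ positions, of a fixed function of the values and marks on $I$. A set $I$ that misses one of the $j$ pairs of $\chi$ contributes zero to $g_\chi$. In particular, $g_\chi=0$ if $j>r$. Any other $I$ has $e\leq r-j$ positions outside the pairs. Given $\chi\neq0$ and the marks on the pairs, a pattern of $e_1$ ones and $e_0$ zeros on these $e$ positions has probability
\[
(Z-a-j)_{e_1}(m-Z-b-j)_{e_0}/(m'-2j)_e.
\]
Summing over the $e$ positions gives a polynomial of degree at most $e$ in $X$. So $g_\chi=g_{U'}(X,Z)$ depends on $\chi$ only through the values $U'\in\Omega^{2j}$ at its positions. It has degree at most $r-j$ in $X$ and degree at most $r-j$ in $Z$. Its coefficients are rational functions of $m$ with poles only in $\{0,\dots,k-1\}$. Altogether,
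\begin{align}\label{blek}
\Psi f=\sum_{j=0}^r\frac{2^j\big(\binom{m'}j-\binom{m'}{j-1}\big)}{(m)_s\,((m')_{2j})^2}\sum_{U'\in\Omega^{2j}}(X)_{UU'}\,(Z)_{a+j}(m-Z)_{b+j}\;g_{U'}(X,Z)^2.
\end{align}

This holds on a Zariski dense set, so it is an identity of rational functions, and we may put $m=N$. The fractions are then positive, because $N\geq s+2r$. By~\eqref{closure}, the forms $L_\nu((X)_{UU'}h^2)$ and $L_{\nu'}((Z)_{a+j}(N-Z)_{b+j}h^2)$ are positive semidefinite on the polynomials $h$ of degree at most $r-j$. So is their tensor product. Hence $L_\nu\otimes L_{\nu'}$ is nonnegative on each term of~\eqref{blek}.
\end{proof}

\subsection{Enforcing the minimum distance}

Independent coordinates give the right weights and distances with high probability, but the programs require them exactly. Simply deleting the bad tuples might destroy positive semidefiniteness. We use a gradual cutoff instead, and absorb the error in a small multiple of a positive definite solution.

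\begin{proposition}\label{transfer}
There is a constant $K$, depending only on $k$, with the following property. Let $0<\varepsilon,\eta<1$ and $N\geq k$, and let $\nu$ be an $N$-positive distribution on $\{0,1\}^k$ with $\nu(1)=p$ and $\nu(11)\leq q-2\eta$. If $n\geq KN^{2k}/(\varepsilon\eta)^2$, then $\val(\cS)\geq(1-2\varepsilon)N$.
\end{proposition}
\begin{proof}
Let $v_1,\dots,v_k\in\F_2^n$ be the rows of a random matrix whose $n$ columns are independent with distribution $\nu$. By Proposition~\ref{product}, their joint distribution $\nu^{\otimes n}$ is $N$-positive. Implied constants below depend only on $k$.

For a tuple $W$ of rows, let $\Delta(W)$ be the relative entropy of the empirical distribution of its columns with respect to the corresponding marginal of $\nu$. It does not depend on the order of the rows. If $W'$ is a subtuple of $W$, then
\begin{align}\label{entropy}
\Delta(W')\leq\Delta(W)\qquad\text{and}\qquad\E[\Delta(W)-\Delta(W')\mid W']\leq2^k/n.
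\end{align}
To see this, group the coordinates according to their column $\omega$ in $W'$, and let $n_\omega$ be the size of a group. By the chain rule, $\Delta(W)-\Delta(W')=\sum_\omega(n_\omega/n)\Delta_\omega$, where $\Delta_\omega\geq0$ is the relative entropy of an empirical distribution of $n_\omega$ independent samples with respect to their true distribution. Relative entropy is at most the $\chi^2$-divergence, whose expectation here is at most $2^{|W|-|W'|}/n_\omega$. This proves~\eqref{entropy}.

Let $c>0$ be a small constant depending on $k$, to be fixed below. Put
\[
\varphi(W):=\max\{0,1-\Delta(W)/\eta^2\},\qquad
\zeta(W):=(c/N)^{|W|}\,\mathbf 1\{\Delta(W)\leq\eta^2\},\qquad
\psi:=\varphi^2+\varepsilon\zeta.
\]
For each $v\in\F_2^n$ choose a nearest word $\bar v\in F$. For distinct $u_1,\dots,u_s\in F$ define
\[
x(\{u_1,\dots,u_s\}):=\frac{(N)_s}{1+\varepsilon}\,\E\big[\psi(v_1,\dots,v_s)\,\mathbf 1\{\bar v_1=u_1,\dots,\bar v_s=u_s\}\big].
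\]
Then $x(\emptyset)=1$. By~\eqref{entropy}, the objective value is at least $N(1-2^{k+1}/(\eta^2n))/(1+\varepsilon)$, and this is at least $(1-2\varepsilon)N$ if $K$ is large.

If $\psi(W)\neq0$, then by Pinsker's inequality the empirical distribution of the columns of $W$ is within $\eta$ of $\nu$ in total variation. So each row $v$ of $W$ is within distance $\eta n$ of $\bar v$, and any two rows have distance at least $(2p-2\nu(11)-\eta)n\geq d+3\eta n$. Their images in $F$ are therefore distinct and at distance at least $d$. Thus $x$ satisfies the distance condition.

It remains to treat $M_{D,r}(x)$, with $|D|=s$ and $(s,r)\in\cS$. Fix a value $V$ of $(v_1,\dots,v_s)$ of positive probability, and take all expectations conditional on it. Let $f=(f_0,\dots,f_r)$, where $f_a$ is a symmetric function of $a$ words. Put $\|f_a\|^2:=\E[f_a(v_{s+1},\dots,v_{s+a})^2]$ and $\|f\|^2:=\sum_a\|f_a\|^2$. For a function $\xi$ of tuples, define
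\begin{align}\label{form}
\cE_\xi(f):=\sum_{a,b\leq r}\ \sum_{j\leq\min\{a,b\}}\binom aj\binom bj\,j!\,(N)_{s+a+b-j}\;\E\big[\xi(W)f_a(U)f_b(U')\big].
\end{align}
Here $W=(v_1,\dots,v_{s+a+b-j})$ and $U=(v_{s+1},\dots,v_{s+a})$, while $U'$ consists of the last $b$ words of $W$.

Given a vector $(g_S)_S$, take $f_a(U):=g_{\bar U}/a!$ if the images of $U$ form an $a$-set $\bar U$ disjoint from $D$, and $f_a(U):=0$ otherwise. Sorting the pairs $S,S'$ by $|S|$, $|S'|$ and $|S\cap S'|$ shows that $g^TM_{D,r}(x)g$ is a nonnegative combination of the numbers $\cE_\psi(f)$, for those $V$ that are mapped to $D$. So it suffices to prove that $\cE_\psi(f)\geq0$ for all $V$ and $f$. By the monotonicity of $\Delta$, we may assume that $f_a(U)=0$ whenever $\Delta(VU)>\eta^2$. We make three estimates.

First, $\cE_1$ is positive semidefinite. Indeed, put $h:=\sum_a\sum_{U\in(\F_2^n)^a}f_a(U)(X-V)_U$. Sorting pairs of tuples of positions by their overlap gives
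\[
\nu^{\otimes n}(V)\,\cE_1(f)=L_{\nu^{\otimes n}}\big((X)_Vh^2\big)\geq0.
\]

Second, we compare $\cE_{\varphi^2}(f)$ with $\cE_1(\tilde f)$, where $\tilde f_a(U):=\varphi(VU)f_a(U)$. Put $\delta:=\varphi(VU)-\varphi(W)$ and $\delta':=\varphi(VU')-\varphi(W)$. Both lie in $[0,1]$, and
\[
0\leq\varphi(VU)\varphi(VU')-\varphi(W)^2\leq\delta+\delta'.
\]
By~\eqref{entropy}, $\E[\delta^2\mid U]\leq2^k/(\eta^2n)$. So Cauchy--Schwarz gives
\[
\E\big[\delta\,|f_a(U)f_b(U')|\big]\leq\frac{2^{k/2}}{\eta\sqrt n}\,\|f_a\|\,\|f_b\|,
\]
and the same holds for $\delta'$. As $\cE_1(\tilde f)\geq0$, we obtain $\cE_{\varphi^2}(f)\geq-O\big(N^k/(\eta\sqrt n)\big)\|f\|^2$.

Third, put $t_a:=c^{(s+a)/2}\|f_a\|$, and note that $k^{-k}\leq(N)_e/N^e\leq1$ for $e\leq k$. The terms of $\cE_\zeta(f)$ with $a=b=j$ contribute at least $k^{-k}\sum_at_a^2$. Every other term has $a+b-j\geq(a+b+1)/2$, so its absolute value is $O(\sqrt c)\,t_at_b$. Fixing $c$ small enough, we get $\cE_\zeta(f)\geq c'\|f\|^2$, where $c'>0$ depends only on $k$.

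Together, these give $\cE_\psi(f)\geq\big(\varepsilon c'-O(N^k/(\eta\sqrt n))\big)\|f\|^2$, which is nonnegative if $K$ is large.
\end{proof}

\subsection{A solution for one coordinate}

Equality in the Johnson bound corresponds to the functional that evaluates at $Z=pN\approx\mu$. For $1<\mu<2$ and $k\geq3$ it violates~\eqref{uni}, since $(\mu)_3=-\mu\gamma<0$. We repair it with Proposition~\ref{dual}.

\begin{proposition}\label{one}
Assume~\eqref{regime}, fix $\tau>\gamma\,\theta(\cS)$ and put $N:=J-\tau$. There is a $c>0$ such that, far enough along the sequence, there is an $N$-positive distribution $\nu$ on $\{0,1\}^k$ with $\nu(1)=p$ and $\nu(11)\leq q-cJ^{-3}$.
\end{proposition}
\begin{proof}
Choose $t$ with $\mu\gamma\,\theta(\cS)<t<\mu\tau$. Proposition~\ref{dual} gives a functional $\ell$ with $\ell(1)=t$ that is positive on $\mathcal Q(\cS)\setminus\{0\}$ and satisfies $\ell(P)>\mu\gamma P'(0)\geq0$ on $\mathcal P\setminus\{0\}$. In the variable $z:=Z/N$, define
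\begin{align}
L(f):=f(p)+N^{-3}\,\ell\left(\frac{f(z)-f(p)-f'(p)(z-p)}{(z-p)^2}\right).
\end{align}
Then $L(1)=1$, $L(Z)=pN$ and $L((Z-pN)^2)=t/N$.

We verify~\eqref{uni}. Let $(a+b,r)\in\cS$, and put $u(z):=N^{-a-b}(Nz)_a(N-Nz)_b$. This polynomial tends to $z^a(1-z)^b$ coefficientwise. Write a polynomial of degree at most $r$ as $g=g_0+(z-p)h$, with $g_0$ a constant. As a quadratic form in $(g_0,h)$, the number $N^3L(ug^2)$ is the sum of a convergent form, coming from $\ell$, and the term
\[
N^3u(p)\,g_0^2=N^{3-a}\big((\mu)_a+o(1)\big)g_0^2.
\]
There are three cases.
\begin{enumerate}[(i)]
\item If $a\leq2$, the coefficient of $g_0^2$ tends to $+\infty$ and all other coefficients converge. On the subspace $g_0=0$ the form tends to $\ell(z^a(1-z)^bh^2)$. This limit is positive definite, since the argument of $\ell$ lies in $\mathcal Q(\cS)$ if $a=0$, and in $\mathcal P$ otherwise.
\item If $a=3$, the form tends to $(\mu)_3P'(0)+\ell(P)$, where $P=z(1-z)^b(g_0+zh)^2\in\mathcal P$. This is positive definite, since $(\mu)_3\geq-\mu\gamma$.
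\item If $a\geq4$, the form tends to $\ell(z^{a-2}(1-z)^b(g_0+zh)^2)$, which is again positive definite.
\end{enumerate}
In each case the form is eventually positive definite. So $L$ defines an $N$-positive distribution $\nu$ with $\nu(1)=p$. Finally,
\[
(N)_2\big(q-\nu(11)\big)=q(N)_2+pN-p^2N^2-\frac tN=(p^2-q)N\tau-\frac tN=\frac{\mu\tau-t+o(1)}N.\qedhere
\]
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\tau>\gamma\,\theta(\cS)$, and take $N$ and $\nu$ from Proposition~\ref{one}. Put $\varepsilon:=J^{-1.1}$ and $\eta:=J^{-3.1}$. By assumption $n\geq p^{-(2k+9)}$, and the right-hand side has order $J^{2k+9}$. So Proposition~\ref{transfer} eventually applies and gives $\val(\cS)\geq J-\tau-o(1)$. As $\tau$ was arbitrary,
\begin{align}\label{lower}
\val(\cS)\geq J-\theta(\cS)\gamma-o(1).
\end{align}
Now combine~\eqref{lower} and Proposition~\ref{upper} with the values and certificates in Proposition~\ref{constants}, taking $\beta_k:=\theta(\cB_k)$. For the last assertion, use $\theta(\cB_5)\leq4$ and $B_5\leq A_4$.
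\end{proof}

\begin{proof}[Proof of Theorem~\ref{strict}]
Let $N:=k+\frac12$. Then $(2)_a(N-2)_b\geq0$ whenever $a+b\leq k-1$. So evaluation at $Z=2$ satisfies~\eqref{uni} for $\cA_{k-1}$. The corresponding distribution has $\nu(1)=2/N=:p$ and $\nu(11)=2/(N)_2=:q_0$, and
\[
kp-\binom k2q_0=1+\frac1{4(N)_2}.
\]
Fix $\eta>0$ with $kp-\binom k2(q_0+3\eta)>1$. Let $n$ be a large multiple of $2k+1$, and put $w:=pn$, $\lambda:=\lceil(q_0+2\eta)n\rceil$ and $d:=2(w-\lambda)>0$. Proposition~\ref{transfer}, with $\varepsilon=1/(4N)$, gives $A_{k-1}(n,d,w)\geq k$. On the other hand, $k$ words of a code would cover at least $kw-\binom k2\lambda>n$ coordinates. So every $x$ that is feasible for $\cB_k$ has $m_k=0$, and Proposition~\ref{ratios} gives $B_k(n,d,w)\leq k-1$. This proves the first assertion.

For the second, Proposition~\ref{constants} allows us to choose $c$ with $\theta(\cB_k)<4c<(k-2)^2$. For large integers $j$, put
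\[
n:=2^j,\qquad w:=\Big\lfloor\frac{3n}{2j}\Big\rfloor,\qquad
\lambda:=\Big\lfloor w\,\frac{(j+c)w/n-1}{j+c-1}\Big\rfloor,\qquad d:=2(w-\lambda).
\]
Without the rounding of $\lambda$ we would have $J=j+c$, and the rounding changes $J$ by $O(j^3/n)$. The assumptions of Theorem~\ref{main} hold with $\mu=3/2$ and $\gamma=1/4$. By part (i) of that theorem and~\eqref{lower}, we have $A_k(n,d,w)<j<B_k(n,d,w)$ for all large $j$.
\end{proof}

\section{Concluding remarks}

For $1<\mu<2$ the bounds in Theorem~\ref{main} are far from the truth. Any $t$ words of a code satisfy $tp-\binom t2q\leq1$, while for $t\sim J$ the left-hand side tends to $1+\gamma/2$. It follows that eventually $A(n,d,w)\leq(1-c)J$, for some $c>0$ depending on $\mu$. So each level $A_k$ improves on the previous one, but every fixed level is off by a constant factor. The term $(k-2)^2\gamma$ suggests that the transition takes place when $k$ has order $\sqrt J$. We have not proved this, since our estimates are not uniform in $k$.

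For odd $k\geq7$ we have not determined the constant for $B_k$, nor shown that a limit exists. Proposition~\ref{upper} uses a single generator~\eqref{gen} with $b+2r=k$, whereas $\theta(\cB_k)$ also allows mixtures with the generators that have $b=0$ and $2r=k-1$. We made no attempt to optimize the exponent $2k+9$.

Polak~\cite{polak} also proposed the analogous bound $B_k(n,d)$ for binary codes without a weight restriction. Our upper bound uses $p\to0$, so it does not carry over to that setting. It would be interesting to know whether $B_k(n,d)$ differs from $A_{k-1}(n,d)$ and from $A_k(n,d)$ for every $k\geq4$.

\end{document}
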